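\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newenvironment{pf}{\noindent\textsc{Proof. }}{\hfill$\Box$\par\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textsc{Unbeatable Sets and Multi-Peaked\\ Symmetric Zero-Sum Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite symmetric two-player zero-sum game with single-peaked columns has a pure saddle point. With a second peak or a second dimension it may have none. We ask how many pure actions are then needed to form an unbeatable set, that is, a set whose members cannot all be beaten by one action. Let the actions be the integer points of a bounded convex region in $\R^d$, and let every upper level set of every column be a union of at most $k$ sets of this kind. We show that $1+Cd\log_2(dk)$ actions suffice and that some games require $cd\log_2(2k)$, where $c,C>0$ are absolute constants. If the $k$ sets can be chosen with disjoint convex hulls, then for every fixed $d$ the worst case is $(1+o(1))\,d\log_2k$ as $k\to\infty$. The case $d=k=1$ is the existence theorem of Duersch, Oechssler, and Schipper. We also give applications to relative payoff games.

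\noindent\textbf{JEL-Classifications: } C72, C73.
\end{abstract}

\section{Introduction}

When can a player in a finite zero-sum game do without randomization? Shapley (1964) and Radzik (1991) gave conditions on submatrices. Duersch, Oechssler, and Schipper (2010, 2012) showed that a symmetric game has a pure saddle point whenever its actions can be arranged on a line so that every column is single-peaked. Ismail (2014) weakened this hypothesis to sign-quasiconcavity. Iimura and Watanabe (2016) and Iimura, Maruta, and Watanabe (2016a, b) relaxed the zero-sum assumption, again for linearly ordered actions. Yet the conclusion fails as soon as columns may have two peaks or actions have two coordinates.

In this paper we extend the theorem to any number of peaks and any dimension. We call a set of actions \emph{unbeatable} if no single action beats all of its members. An unbeatable set with one member is a pure saddle point action. Our actions are the integer points of a bounded convex region in $\R^d$, and we call a game \emph{$k$-peaked} if each upper level set of each column is a union of at most $k$ sets of this kind. Logarithms are to base two. We show that every $k$-peaked symmetric zero-sum game has an unbeatable set of at most $1+Cd\log(dk)$ actions, however many actions the game has. For $d=k=1$ this bound equals one.

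We also construct, for all $d$ and $k$, games that require $cd\log(2k)$ actions. Thus the upper bound has the right order whenever $k$ is at least a fixed positive power of $2d$. For smaller $k$ a factor of order at most $\log(2d)$ remains, which we have not been able to remove. If the $k$ pieces of each level set have disjoint convex hulls, we determine the leading constant as well: for each fixed $d$, the worst case is asymptotic to $d\log k$. We do not know whether this constant persists for overlapping pieces.

Without ties, unbeatable sets are the dominating sets of a tournament. With $n$ actions about $\log n$ of them suffice and may be needed (Erd\H{o}s, 1963). Alon et al.\ (2006) obtain bounds independent of $n$ by sampling from an optimal mixed strategy and bounding a Vapnik--Chervonenkis dimension; see also Bourneuf, Charbit, and Thomass\'e (2025). We borrow the sampling step. Their method gives $O(\log k)$ when $d=1$, but convex sets of integer points have infinite Vapnik--Chervonenkis dimension when $d\ge2$. For $k=1$, the integer Helly theorem of Doignon (1973) gives $2^d$ actions, and B\'ar\'any and Matou\v{s}ek (2003) prove a related fractional Helly theorem. Our upper bounds combine the slicing recursion of Lenstra (1983), a leave-one-out argument as in Clarkson (1995), and the counting argument behind sample compression (Littlestone and Warmuth, 1986). The lower bounds build on Erd\H{o}s's random tournaments.

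Through the relative payoff games of Schaffer (1988), the results apply to contests on several fronts and to multi-product duopolies with several technologies. There they yield a small set of incumbent actions that no single mutant can outperform one by one.

In the next section we prove the existence of small unbeatable sets. Section 3 contains the lower bounds and the sharp constant. Section 4 turns to relative payoffs.

\section{Existence of Small Unbeatable Sets}

A finite symmetric two-player zero-sum game $(X,\pi)$ has a nonempty finite action set $X$ and payoffs satisfying $\pi(x,y)=-\pi(y,x)$. We say that $y$ \emph{beats} $x$ if $\pi(y,x)>0$, and we write $U(x)$ for the set of actions that beat $x$. We abbreviate $\{1,\dots,n\}$ by $[n]$.

\begin{defin}[Unbeatable set] A nonempty set $D\subseteq X$ is unbeatable if $\bigcap_{x\in D}U(x)=\emptyset$. The least size of such a set is denoted by $\gamma(X,\pi)$.
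\end{defin}

Since no action beats itself, $X$ is unbeatable. The inequality $\gamma>r$ says that for any $r$ columns some row is positive in all of them. For $r=1$ this is the generalized rock-paper-scissors property of Duersch, Oechssler, and Schipper (2010). The following observations are standard.

\begin{rem}\label{basic} (i) A pure saddle point exists if and only if $\gamma(X,\pi)=1$. (ii) There is a distribution $p$ on $X$ such that $p\{x:y\in U(x)\}\le1/2$ for every $y$.
\end{rem}

\begin{pf} If $\{x\}$ is unbeatable, then $(x,x)$ is a saddle point. If $(x,y)$ is a saddle point, then $\pi(z,y)\le\pi(x,y)\le\pi(x,x)=0$ for all $z$, so $\{y\}$ is unbeatable. For (ii), take an optimal mixed strategy in the game with payoffs $\operatorname{sgn}\pi$, whose value is zero.
\end{pf}

A finite set $Y\subset\Z^d$ is called \emph{convex} if $Y=\conv(Y)\cap\Z^d$.

\begin{defin}[$k$-peaked] Let $X\subset\Z^d$ be finite and convex. A symmetric zero-sum game $(X,\pi)$ is $k$-peaked in dimension $d$ if, for all $y\in X$ and $t\in\R$, the set $\{x\in X:\pi(x,y)\ge t\}$ is a union of at most $k$ convex sets, called pieces. It is separated $k$-peaked if the pieces of each such set can be chosen with pairwise disjoint convex hulls.
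\end{defin}

For $d=k=1$ this means that all columns are single-peaked. Separation is automatic if $d=1$ or $k=1$. A game is $k$-peaked whenever each column is the maximum of $k$ quasiconcave functions on $\conv(X)$. Note that each $U(x)$ is an upper level set, because $X$ is finite.

Rock-paper-scissors is $2$-peaked in dimension one and has no pure saddle point. A second dimension has the same effect.

\begin{ex}\label{square} Let $X=\{0,1\}^2$ and
\[
\pi(x,y)=(2x_1-1)(2y_2-1)-(2x_2-1)(2y_1-1).
\]
Each column is affine, so the game is $1$-peaked. Yet each corner of the square is beaten by one of its neighbors.
\end{ex}

Thus one action is guaranteed to suffice only when $d=k=1$. To treat the other cases we use two classical results. A convex body is a compact convex set with nonempty interior, and its \emph{John ellipsoid} is the unique ellipsoid of largest volume contained in it.

\begin{itemize}
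\item \emph{John's theorem} (John, 1948; Ball, 1992). If the John ellipsoid of $K\subset\R^n$ is the unit ball $B$, then $K\subseteq nB$, and there are finitely many unit vectors $u_j\in\partial K$ and weights $c_j>0$ with $\sum_jc_ju_j=0$ and $\sum_jc_ju_ju_j^T=I$. In particular, $\sum_jc_j=n$.
\item \emph{The flatness theorem} (Kannan and Lov\'asz, 1988). There is an absolute constant $c_0$ such that every convex body $K\subset\R^n$ without integer points has width $\max_{x\in K}v\cdot x-\min_{x\in K}v\cdot x\le c_0n^2$ for some nonzero $v\in\Z^n$.
\end{itemize}

Let $E(K)$ be the John ellipsoid of $K$ shrunk by the factor $1/3$ about its center. We first show that few constraints can cut into this ellipsoid when it is computed without them.

\begin{lem}\label{john} Let $P_1,\dots,P_s\subset\R^n$, $s\ge2$, be compact convex sets whose intersection $K$ is a convex body, and let $K^{(i)}=\bigcap_{l\ne i}P_l$. Then $E(K^{(i)})\subseteq K$ for all but at most $13n$ indices $i$.
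\end{lem}

\begin{pf} After an affine map, the John ellipsoid of $K$ is $B$. Assign each $u_j$ to one set $P_i$ on whose boundary it lies. Since $B\subseteq P_i$, that set satisfies $u_j\cdot x\le1$. All but at most $13n$ sets receive total weight at most $1/13$. Fix such a set $P_i$, let $w$ be its weight, and let $J$ consist of the $j$ assigned to other sets.

Write the John ellipsoid of $K^{(i)}$ as $a+MB$ with $M$ symmetric and positive definite. Then $\det M\ge1$, so the largest eigenvalue of $M$ is $1+\beta$ with $\beta\ge0$. Put $\alpha=\|a\|$, $\rho=\max\{\alpha,\beta\}$, $t_j=-a\cdot u_j$, and $m_j=u_j\cdot Mu_j$. For $j\in J$, the point $a+Mu_j$ lies in $K^{(i)}$, so $0<m_j\le1+t_j$. John's identities give
\[
\sum_{j\in J}c_jt_j\le w\alpha,\qquad \sum_{j\in J}c_jt_j^2\ge(1-w)\alpha^2.
\]
Let $\varphi(t)=t-\ln(1+t)\ge0$. We have $\tr M=\sum_jc_jm_j\le n+w(\alpha+\beta)$. Summing $\varphi(\lambda-1)$ over the eigenvalues $\lambda$ of $M$ therefore yields
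\begin{equation}\label{shape}
\varphi(\beta)\le\tr M-n-\ln\det M\le2w\rho.
\end{equation}
By concavity of the logarithm,
\[
0\le\ln\det M=\sum_jc_j\,u_j\cdot(\ln M)u_j\le\sum_jc_j\ln m_j
\le\sum_{j\in J}c_j\bigl(t_j-\varphi(t_j)\bigr)+w\beta,
\]
and hence
\begin{equation}\label{center}
\sum_{j\in J}c_j\varphi(t_j)\le2w\rho.
\end{equation}
For $-1<t\le\rho$ we have $\varphi(t)\ge t^2/(2+2\rho)$. Using (\ref{shape}) if $\rho=\beta$ and (\ref{center}) if $\rho=\alpha$, we get $(1-w)\rho^2/(2+2\rho)\le2w\rho$. Since $w\le1/13$, this forces $\rho\le1/2$. Thus $a+\frac13MB\subseteq B\subseteq K$.
\end{pf}

The ellipsoid $E(K)$ need not contain an integer point. We therefore cut $K$ into slices for which it does. Put $W=\lfloor3c_0d^3\rfloor+1$. A \emph{flat} is the affine hull of a nonempty subset of $\Z^d$. Let $K\subset\R^d$ be a rational polytope. A flat $A$ is \emph{wide for $K$} if $K\cap A$ is nonempty and has width at least $W$ for every $v\in\Z^d$ such that $v\cdot x$ is not constant on $A$. In particular, every integer point of $K$ is a wide flat.

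\begin{lem}\label{flats} For every rational polytope $K\subset\R^d$ there is a family $\mathcal F(K)$ of at most $W^d$ pairwise disjoint wide flats such that each wide flat is contained in one of them.
\end{lem}

\begin{pf} We show by induction on $n$ that the wide flats inside a flat $A$ of dimension $n$ admit such a family, with at most $W^n$ members, all inside $A$. If $K\cap A$ is empty, take the empty family. If $A$ is wide, take $\{A\}$. These cases cover $n=0$.

Otherwise $K\cap A$ has width less than $W$ for some $v\in\Z^d$ with $v\cdot x$ nonconstant on $A$. So $v\cdot x$ takes at most $W$ integer values on $K\cap A$. On every wide flat inside $A$ it must be constant, and equal to one of these values. Hence every such flat lies in one of at most $W$ disjoint flats of smaller dimension inside $A$. Apply the induction hypothesis to each of them.
\end{pf}

For $y\in K\cap\Z^d$, let $A(K,y)$ be the member of $\mathcal F(K)$ containing $y$. A wide flat remains wide when the polytope grows. Consequently,
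\begin{equation}\label{monotone}
y\in K'\subseteq K\quad\Longrightarrow\quad A(K',y)\subseteq A(K,y).
\end{equation}

\begin{lem}\label{list} One can assign to each rational polytope $K\subset\R^d$ a set $L(K)\subseteq K\cap\Z^d$ of at most $W^d$ points with the following property. If rational polytopes $P_1,\dots,P_r$ share an integer point and $m\ge1$ is an integer, then there are a nonempty $T\subseteq[r]$ with $|T|\le28dm$ and a point of $L(\bigcap_{i\in T}P_i)$ that lies in all but at most $r/m$ of the $P_i$.
\end{lem}

\begin{pf} Let $A\in\mathcal F(K)$ have dimension $n\ge1$. Identify $A$ affinely with $\R^n$ so that $A\cap\Z^d$ becomes $\Z^n$. The lattice $(A-A)\cap\Z^d$ is a direct summand of $\Z^d$, so its integer linear functionals extend to $\Z^d$. Thus $K\cap A$ has width at least $W$ for every nonzero vector of $\Z^n$. Being a rational polytope, it is full-dimensional in $A$. By John's theorem, all these widths of $E(K\cap A)$ are at least $W/(3n)>c_0n^2$. By the flatness theorem we can fix an integer point $z(K,A)\in E(K\cap A)$. If $A$ is a point, let $z(K,A)$ be that point. Set $L(K)=\{z(K,A):A\in\mathcal F(K)\}$.

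Now let $y$ be a common integer point of the $P_i$, and put $s=14dm$. Draw $i_1,\dots,i_{2s}$ independently and uniformly from $[r]$, and define
\[
K_t=P_{i_1}\cap\dots\cap P_{i_t},\qquad A_t=A(K_t,y),\qquad z_t=z(K_t,A_t).
\]
By (\ref{monotone}), the flats $A_t$ decrease, so they change at most $d$ times.

Fix $s\le t<2s$. For $l\le t+1$, let $K^{(l)}$ be the intersection of the first $t+1$ draws with draw $l$ omitted. Call $l$ \emph{bad} if $A(K^{(l)},y)=A_{t+1}$ and $z(K^{(l)},A_{t+1})\notin K_{t+1}$. If $A_{t+1}$ is a point, no position is bad. Otherwise Lemma~\ref{john}, applied inside $A_{t+1}$, shows that at most $13d$ positions are bad. The draws are exchangeable, so position $t+1$ is bad with probability at most $13d/s$.

If $z_t\notin P_{i_{t+1}}$, then either $A_{t+1}\ne A_t$ or position $t+1$ is bad. Hence
\[
\sum_{t=s}^{2s-1}\Pr(z_t\notin P_{i_{t+1}})\le d+13d=s/m.
\]
Some term is at most $1/m$. Since $i_{t+1}$ is independent of $z_t$, for some outcome of $i_1,\dots,i_t$ the point $z_t$ misses at most $r/m$ of the polytopes. Take $T=\{i_1,\dots,i_t\}$.
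\end{pf}

With several peaks we must also guess a piece for each index in $T$. This is why it matters that $|T|$ is linear in $d$.

\begin{lem}\label{sample} For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $U_1,\dots,U_r$ be independent random subsets of $\Z^d$, each taking finitely many values and each a union of at most $k$ finite convex sets. If $\Pr(z\in U_i)\le1/2$ for all $z$ and $i$, then
\[
\Pr(U_1\cap\dots\cap U_r\ne\emptyset)\le(2dkr)^{C_\delta d}\,2^{-(1-\delta)r}.
\]
\end{lem}

\begin{pf} Fix a decomposition into pieces for every possible value of the $U_i$. Choose $m\ge2$ with $1/m+H(1/m)\le\delta$, where $H$ is the binary entropy function, and put $\tau=28dm$. A \emph{candidate} consists of a nonempty $T\subseteq[r]$ with $|T|\le\tau$, the convex hull $P_i$ of one piece of $U_i$ for each $i\in T$, and a point $z\in L(\bigcap_{i\in T}P_i)$. If the $U_i$ share a point, apply Lemma~\ref{list} to the hulls of pieces containing it. It shows that some candidate lies in all but at most $r/m$ of the $U_i$.

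There are at most $r^\tau$ sets $T$. Fix one and condition on $(U_i)_{i\in T}$. This fixes at most $k^\tau W^d$ candidates. For each of them there are at most $2^{H(1/m)r}$ choices of at most $r/m$ exceptional indices. The candidate lies in all remaining sets with probability at most $2^{-(r-r/m-\tau)}$. The total is at most $(2kr)^\tau W^d2^{-(1-\delta)r}$, and $W=O(d^3)$.
\end{pf}

\begin{theo}\label{upper} There is an absolute constant $C$ such that every $k$-peaked symmetric zero-sum game in dimension $d$ has an unbeatable set of at most $1+Cd\log(dk)$ actions.
\end{theo}

\begin{pf} The case $d=k=1$ is Theorem 2 of Duersch, Oechssler, and Schipper (2010). For completeness, note that the intervals $\{x:\pi(x,y)\ge0\}$ belonging to $y$ and $y'$ share at least one of $y$ and $y'$. Pairwise intersecting intervals have a common point, and no action beats that point.

Let $dk\ge2$ and $\kappa=\log(2dk)$. Draw $x_1,\dots,x_r$ independently from the distribution in Remark~\ref{basic}, where $r=\lceil C'd\kappa\rceil$ and $C'\ge1$. By Lemma~\ref{sample}, some action beats all of them with probability at most $(2dkr)^{C_{1/2}d}2^{-r/2}$. Since $\log(2dkr)\le3\kappa+\log(2C')$, this is less than one for a large absolute constant $C'$. Finally, $\kappa\le2\log(dk)$.
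\end{pf}

It is essential that pieces contain all integer points of their hulls. Place the actions of an arbitrary game at the points $(i,i^2)$. Then every column is the restriction of a concave function on $\R^2$, while $\gamma$ can be arbitrarily large.

The same tools bound the amount of randomization needed for an approximate saddle point. For general games, Alth\"ofer (1994) and Lipton and Young (1994) obtain supports of order $\varepsilon^{-2}\log|X|$ by sampling. Here the dependence on $|X|$ disappears.

\begin{prop}\label{mixed} Let $(X,\pi)$ be $k$-peaked in dimension $d$, with $|\pi|\le1$, and let $0<\varepsilon\le1$. Some mixed strategy using $O(\varepsilon^{-3}d\log(2dk/\varepsilon))$ actions guarantees a payoff of at least $-\varepsilon$.
\end{prop}

\begin{pf} Put $m=\lceil5/\varepsilon\rceil$, $\tau=28dm$, and $r=\lceil C'm^3d\log(2mdk)\rceil$. Draw $x_1,\dots,x_r$ independently from an optimal mixed strategy of $(X,\pi)$. For each column, fix pieces for the upper level sets at the levels $j/m$, $j=-m,\dots,m$. This gives at most $3mk$ pieces per column. Form candidates $(T,z)$ from them as in Lemma~\ref{sample}.

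Condition on $(x_i)_{i\in T}$. The other terms $\pi(z,x_i)$ are independent with nonpositive means. By Hoeffding's inequality their sum exceeds $r/m$ with probability at most $e^{-r/(2m^2)}$. For a large absolute constant $C'$ we have $(3mkr)^\tau W^de^{-r/(2m^2)}<1$ and $\tau\le r/m$. So for some outcome, every candidate satisfies $\sum_{i=1}^r\pi(z,x_i)\le2r/m$.

Given $y\in X$, choose for each $i$ a piece containing $y$ at the level $\lfloor m\pi(y,x_i)\rfloor/m$. Lemma~\ref{list} gives a candidate $z$ with $\pi(y,x_i)\le\pi(z,x_i)+1/m$ for all but at most $r/m$ indices. At those indices the difference is at most two. Hence $\sum_i\pi(y,x_i)\le5r/m\le\varepsilon r$, and the uniform mixture of the $x_i$ is as required.
\end{pf}

\section{Lower Bounds and the Sharp Constant}

Let $g(d,k)$ be the largest value of $\gamma$ among $k$-peaked games in dimension $d$, and let $g^*(d,k)\le g(d,k)$ be the largest value among separated ones. Both are nondecreasing in each argument.

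Erd\H{o}s's random tournaments give a lower bound of order $d+\log k$. To obtain the product $d\log k$, we let an action use different coordinates against different opponents. Fix a set $\Lambda$ of $n$ \emph{labels} and positive integers $b,h,\ell$. The actions are the pairs $(u,x)\in\Lambda\times[h]^b$. Make the following choices independently.
\begin{enumerate}
\item For each ordered pair of distinct labels $(u,v)$, choose a coordinate $j(u,v)\in[b]$ uniformly.
\item For each such pair and each $s\in[h]$, declare $s$ \emph{strong for $(u,v)$} with probability $2^{-\ell}$.
\item For each unordered pair $\{(u,s),(v,t)\}$ with $u\ne v$ and $s,t\in[h]$, select a winner by a fair coin.
\end{enumerate}
Actions with the same label tie. When $(u,x)$ meets $(v,y)$ and $u\ne v$, they \emph{show} the values $s=x_{j(u,v)}$ and $t=y_{j(v,u)}$. If $s$ is strong for $(u,v)$ and $t$ is not strong for $(v,u)$, then $(u,x)$ wins, and symmetrically. In all other cases the coin for $\{(u,s),(v,t)\}$ decides. The winner receives $1$ and the loser $-1$.

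Within each label, every column depends on at most one coordinate. Hence, for each column, there are coordinates $j_v$ such that its upper level sets are unions of \emph{slices}
\begin{equation}\label{slices}
\{v\}\times\{y\in[h]^b:y_{j_v}=t\},\qquad v\in\Lambda,\ t\in[h].
\end{equation}
The strong values ensure that many opponents with the same label are no harder to beat than $\ell$ independent ones.

\begin{lem}\label{random} Let $r\ge1$ be an integer and let $\lambda,\theta>0$. Suppose that whenever weights in $[0,\ell]$ with sum at most $r$ are placed independently and uniformly in $b$ bins, all bins have load at most $\lambda$ with probability at least $\theta$. Put
\[
q=(1-2^{-\ell})^r\,\theta\,\bigl(1-\exp(-h2^{-\lambda})\bigr)^b.
\]
If $(n-r)q>r\ln(nh^b)$, then some outcome of the construction has $\gamma>r$.
\end{lem}

\begin{pf} Fix a list $D$ of $r$ actions, with repetitions allowed. Let $n_u$ of them have label $u$, and put $w_u=\min\{n_u,\ell\}$. Fix a label $v$ not occurring in $D$. We claim that some action with label $v$ beats all of $D$ with probability at least $q$.

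With probability at least $(1-2^{-\ell})^r$, no member of $D$ shows a strong value against $v$. Independently, with probability at least $\theta$, the sum of the $w_u$ with $j(v,u)=j$ is at most $\lambda$ for every $j$. Condition on all coordinate choices and on the strengths for the pairs $(u,v)$, and assume that both events hold.

Let $u$ occur in $D$. A value $t$ shown by $v$ defeats all members of $D$ with label $u$ if it is strong for $(v,u)$, and also if it wins the at most $n_u$ relevant coins. So it defeats them with probability at least $2^{-w_u}$, independently over the pairs $(u,t)$. For a given $j$, it defeats all members whose labels satisfy $j(v,u)=j$ with probability at least $2^{-\lambda}$. Some $t\in[h]$ does so with probability at least $1-\exp(-h2^{-\lambda})$, independently over $j$. Choosing such a value in every coordinate proves the claim.

Different labels $v$ outside $D$ involve disjoint random choices. Thus $D$ is unbeatable with probability at most $e^{-(n-r)q}$. There are $(nh^b)^r$ lists, so with positive probability none is unbeatable.
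\end{pf}

\begin{theo}\label{lower} There is an absolute constant $c>0$ such that $g(d,k)\ge cd\log(2k)$ for all $d,k\ge1$.
\end{theo}

\begin{pf} Case A ($d\ge7$ and $k\ge2^{16}$): Let $b$ be the largest power of two not exceeding $d/7$, and put
\[
\ell=\lfloor(\log k)/16\rfloor,\quad r=b\ell,\quad\lambda=8\ell,\quad h=2^{8\ell},\quad\Lambda=\{0,1\}^{5b}\times[h].
\]
The actions form a box in dimension $6b+1\le d$.

We first check that every outcome is $k$-peaked. Write labels as $v=(e,a)$ with $e\in\{0,1\}^{5b}$ and $a\in[h]$. Group the slices (\ref{slices}) of an upper level set according to $(a,t)$. There are at most $h^2\le k$ groups, and each has at most one slice over each vertex $e$ of the cube. An integer point in the hull of a group lies over a vertex. It is therefore a convex combination of points in the single slice over that vertex, and so it belongs to that slice. Hence each group is convex.

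Next we show that $\theta=2^{-b}$ is admissible. Generate the bins as the leaves of a complete binary tree, sending each weight left or right by fair coins. At a node of load $R$, the difference between the loads of its children has mean zero and variance at most $\ell R$. By Chebyshev's inequality, its absolute value is at most $\sqrt{2\ell R}$ with conditional probability at least $1/2$. In that event each child has load $R'\le R/2+\sqrt{\ell R/2}$, and so
\[
\sqrt{R'}\le\sqrt{R/2}+\sqrt\ell/2.
\]
With probability at least $2^{-(b-1)}$ this holds at all $b-1$ inner nodes. Every leaf then has load at most
\[
\Bigl(\sqrt{r/b}+\frac{\sqrt\ell}{2-\sqrt2}\Bigr)^2<8\ell.
\]

Since $(1-2^{-\ell})^\ell\ge1/2$ and $1-e^{-1}\ge1/2$, we obtain $q\ge8^{-b}$. Moreover, $n=32^bh\ge2r$. Therefore
\[
(n-r)q\ge4^bh/2>21b^2\ell^2\ge b\ell(5b+8\ell+8b\ell)\ge r\ln(nh^b).
\]
Lemma~\ref{random} gives $g(d,k)>b\ell\ge d(\log k)/448$.

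Case B ($d<7$ or $k<2^{16}$): Put $N=d+\log k$, so that $d\log(2k)\le17N$. The box $[2k]\times\{0,1\}^{d-1}$ has $n=2^N$ points and consists of the vertices of $k$ unit cubes. Every set of vertices of a unit cube is convex, so every game on this box is $k$-peaked. Following Erd\H{o}s (1963), decide each match between distinct actions by a fair coin, and let $r=\lfloor N/2\rfloor$. Some $r$ actions are unbeatable with probability at most $n^r(1-2^{-r})^{n-r}$, which is less than one for large $N$. Thus $g(d,k)\ge N/2$ for large $N$. For bounded $N$ it suffices that $g(d,k)\ge1$.
\end{pf}

For separated peaks, both bounds can be refined until they meet.

\begin{theo}\label{sharp} We have $g^*(d,k)/(d\log k)\to1$ as $(\log k)/(\log 2d)^2\to\infty$. In particular, for every fixed $d$,
\[
g^*(d,k)=(1+o(1))\,d\log k\qquad\text{as }k\to\infty.
\]
\end{theo}

\begin{pf} Put $\kappa=\log k$ and fix $\varepsilon\in(0,1)$. All limits refer to $\kappa/(\log2d)^2\to\infty$.

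``$\le$'': Consider a separated $k$-peaked game, and fix pieces with disjoint hulls for every $U(x)$. Let $r=\lfloor(1+\varepsilon)d\kappa\rfloor$ and $\delta=\varepsilon/4$. Draw $x_1,\dots,x_r$ independently from the distribution in Remark~\ref{basic}.

Suppose that $y$ beats them all. Let $P_i$ be the hull of the piece of $U(x_i)$ containing $y$, and let $\xi\in\R^d$ be the lexicographically least point of $\bigcap_iP_i$. Then $\xi$ is also the least point in the intersection of some $d$ of the $P_i$. This follows from Helly's theorem, applied to the $P_i$ together with the convex set of points lexicographically smaller than $\xi$.

Fix a set $I$ of $d$ indices and condition on $(x_i)_{i\in I}$. Their pieces determine at most $k^d$ points $\xi$. Fix one of them. For $i\notin I$, let $V_i$ be the piece of $U(x_i)$ whose hull contains $\xi$, or the empty set if there is none. By separation this piece is unique. So in the situation just described, $y$ belongs to every $V_i$. The $V_i$ are independent and convex, and each contains any given integer point with probability at most $1/2$. Lemma~\ref{sample} with one piece now bounds the probability that some action beats all the $x_i$ by
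\[
(rk)^d(2dr)^{C_\delta d}\,2^{-(1-\delta)(r-d)}\le k^d(2dr)^{(C_\delta+1)d}\,2^{-(1-\delta)r}.
\]
Since $(1-\delta)(1+\varepsilon)\ge1+\varepsilon/2$, the logarithm of this bound is at most
\[
1-\varepsilon d\kappa/2+(C_\delta+1)d\log(4d^2\kappa),
\]
which is eventually negative. Hence $g^*(d,k)\le(1+\varepsilon)d\kappa$.

``$\ge$'': Use the random construction with $b=d$, $\Lambda=[n]$, and
\begin{gather*}
n=\lceil5d^2\kappa^2\rceil,\qquad h=\lfloor k/n\rfloor,\qquad\ell=\lceil\log(4d\kappa)\rceil,\\
r=\lfloor(1-\varepsilon)d\kappa\rfloor,\qquad\lambda=(1-\varepsilon/2)\kappa.
\end{gather*}
Identify $(u,x)$ with $((u-1)h+x_1,x_2,\dots,x_d)$. The actions then form a box in $\Z^d$. The slices (\ref{slices}) of a column are $nh\le k$ boxes with disjoint hulls, so the game is separated $k$-peaked.

Each bin in Lemma~\ref{random} has expected load at most $(1-\varepsilon)\kappa$, and the weights are at most $\ell$. By the Chernoff bound, its load exceeds $\lambda$ with probability at most $\exp(-\varepsilon^2\kappa/(8\ell))$. Since $\kappa/(\ell\log2d)\to\infty$, we may eventually take $\theta=3/4$. Also $(1-2^{-\ell})^r\ge1-r2^{-\ell}\ge3/4$. Finally, $h2^{-\lambda}=2^{(\varepsilon/2-o(1))\kappa}$ eventually exceeds $4d$, so the last factor of $q$ is at least $3/4$ as well. Thus $q>1/3$. As $nh^d\le k^d$, we get
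\[
(n-r)q>d^2\kappa^2\ge r\ln(nh^d).
\]
Lemma~\ref{random} gives $g^*(d,k)\ge r+1>(1-\varepsilon)d\kappa$.
\end{pf}

\section{Applications to Evolutionary Stability}

\subsection{Relative Payoffs}

Let $(X,\pi)$ now be any symmetric two-player game on a finite convex set $X\subset\Z^d$. Its relative payoff $\Delta(x,y)=\pi(x,y)-\pi(y,x)$ defines a symmetric zero-sum game. An action $x$ is a finite population evolutionary stable strategy (fESS) in the sense of Schaffer (1988) if $\Delta(x,y)\ge0$ for all $y$. Equivalently, $\{x\}$ is unbeatable in $(X,\Delta)$. Theorem~\ref{upper} gives a substitute when no fESS exists.

\begin{cor}\label{relative} If $(X,\Delta)$ is $k$-peaked, then there is a set $D$ of at most $1+Cd\log(dk)$ actions such that, for every mutant $y\in X$, some $x\in D$ satisfies $\pi(x,y)\ge\pi(y,x)$.
\end{cor}

Every symmetric zero-sum game is a relative payoff game (Duersch, Oechssler, and Schipper, 2010), so the lower bounds apply to this corollary too. Its hypothesis can often be read off from the original payoffs.

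\begin{cor}\label{costs} Let $\pi(x,y)=v(x,y)-\min_{l\in[k]}c_l(x)$. Suppose that, on $\conv(X)$, the function $v$ is concave in its first argument and convex in its second, and every $c_l$ is convex. Then the conclusion of Corollary~\ref{relative} holds.
\end{cor}

\begin{pf} Up to a term depending only on $y$, the column $\Delta(\cdot,y)$ is the maximum of the $k$ concave functions $v(\cdot,y)-v(y,\cdot)-c_l(\cdot)$.
\end{pf}

Even for $k=1$, the set $D$ cannot always be a singleton. Corollary 5 of the 2010 version of Duersch, Oechssler, and Schipper asserts a fESS for concave-convex payoffs on finite subsets of any Euclidean space. Example~\ref{square} shows that this assertion must be restricted to dimension one.

\subsection{Examples}

In both examples a player uses the cheapest of $k$ technologies with convex costs $c_1,\dots,c_k$, which may include different fixed costs.

\begin{ex}[Rent Seeking on Several Fronts] Two players bid $x,y\in\Z^d_+$ for $d$ prizes, subject to the same budget. The gross payoff is
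\[
v(x,y)=\sum_{j=1}^dv_j\,\frac{x_j+a_j}{x_j+y_j+2a_j},\qquad v_j,a_j>0.
\]
It is concave in $x$ and convex in $y$. Corollary~\ref{costs} applies, and its bound does not depend on the budget.
\end{ex}

\begin{ex}[Multi-Product Cournot Duopoly] Two firms choose integer quantities of $d$ goods in the same bounded convex capacity region. Revenue is $v(x,y)=x\cdot(a-Q(x+y))$, where $Q+Q^T$ is positive semidefinite. Cross-price effects need not be symmetric. Revenue is concave in $x$ and affine in $y$, so Corollary~\ref{costs} applies again.
\end{ex}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alon, N., G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler (2006). Dominating sets in $k$-majority tournaments. \emph{Journal of Combinatorial Theory B} 96.
\item Alth\"ofer, I. (1994). On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications} 199.
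\item Ball, K. (1992). Ellipsoids of maximal volume in convex bodies. \emph{Geometriae Dedicata} 41.
\item B\'ar\'any, I., and J. Matou\v{s}ek (2003). A fractional Helly theorem for convex lattice sets. \emph{Advances in Mathematics} 174.
\item Bourneuf, R., P. Charbit, and S. Thomass\'e (2025). A dense neighborhood lemma: Applications of partial concept classes to domination and chromatic number. arXiv:2504.02992.
\item Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM} 42.
\item Doignon, J.-P. (1973). Convexity in cristallographical lattices. \emph{Journal of Geometry} 3.
\item Duersch, P., J. Oechssler, and B. C. Schipper (2010). Pure saddle points and symmetric relative payoff games. arXiv:1003.4277.
\item Duersch, P., J. Oechssler, and B. C. Schipper (2012). Pure strategy equilibria in symmetric two-player zero-sum games. \emph{International Journal of Game Theory} 41.
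\item Erd\H{o}s, P. (1963). On a problem in graph theory. \emph{Mathematical Gazette} 47.
\item Iimura, T., T. Maruta, and T. Watanabe (2016a). Two-person pairwise solvable games. NUPRI Working Paper 2016-02.
\item Iimura, T., T. Maruta, and T. Watanabe (2016b). Equilibria in games with weak payoff externalities. NUPRI Working Paper 2016-03.
\item Iimura, T., and T. Watanabe (2016). Pure strategy equilibrium in finite weakly unilaterally competitive games. \emph{International Journal of Game Theory} 45.
\item Ismail, M. S. (2014). A sufficient condition on the existence of pure equilibrium in two-person symmetric zerosum games. GSBE Research Memorandum 035, Maastricht University.
\item John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}.
\item Kannan, R., and L. Lov\'asz (1988). Covering minima and lattice-point-free convex bodies. \emph{Annals of Mathematics} 128.
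\item Lenstra, H. W. (1983). Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research} 8.
\item Lipton, R. J., and N. E. Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. \emph{Proceedings of STOC}.
\item Littlestone, N., and M. Warmuth (1986). Relating data compression and learnability. Manuscript.
\item Radzik, T. (1991). Saddle point theorems. \emph{International Journal of Game Theory} 20.
\item Schaffer, M. E. (1988). Evolutionarily stable strategies for a finite population and a variable contest size. \emph{Journal of Theoretical Biology} 132.
\item Shapley, L. S. (1964). Some topics in two-person games. In \emph{Advances in Game Theory}.
\end{list}

\end{document}
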